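\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\fn}{\mathrm{fn}}

\begin{document}
\title{Entity Resolution via Imperfect Batched Oracles:\\ An F-score Threshold at Two Thirds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an oracle that clusters up to $b$ records per call and attains pairwise F-score at least $\varphi$ on every batch. Its errors are otherwise arbitrary and may repeat on every call. If $\varphi>2/3$ and the oracle has no memory of earlier calls, we show that almost all of its errors can be removed. Any $T$ batches given in advance can be resolved exactly, except for an expected fraction $\gamma$ of them, with $O(T\log^4(b/\gamma))$ calls plus a number of calls independent of $T$. In contrast, for small constant $\gamma$, the worst case needs $\Omega(Tb)$ calls if $\varphi<2/3$, or if $\varphi<1$ and the oracle has memory. The method pads each query with records that the oracle tends to get wrong.
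\end{abstract}

\section{Batched Entity Resolution with Errors}

The goal of Entity Resolution (ER) is to group the records of a dataset by the entity they describe. In \emph{batched} ER, an oracle such as a crowd worker or a Large Language Model (LLM) receives up to $b$ records and returns a clustering of them. Balzotti et al.~\cite{source} study how to schedule these calls when every answer is correct.

Their measurements also reveal a conflict. Large batches save tokens, but the F-score of their LLM, which is almost perfect on small batches, drops on some datasets as the batches grow. Fu et al.~\cite{llmcer} observe a similar drop. The errors are costly because transitive closure spreads them~\cite{gui}, and robustness to them is left open in~\cite{source}. We therefore ask:
\begin{quote}
\emph{Can one obtain the accuracy of small batches at nearly the price of large ones?}
\end{quote}

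Independent errors can be reduced by repetition and voting. An LLM, however, may misplace the same record every time it sees that record in a crowded prompt. So we assume no error distribution, only a lower bound $\varphi$ on the F-score of every answer. This bound forces the oracle to be exact on two records, while allowing it to misplace a constant fraction of a large batch. Checking each merge by a two-record query removes all errors, but may take about $b$ calls per batch.

We show that this factor $b$ can be replaced by a polylogarithmic one. The F-score bound acts as an error budget for each call. We fill most of each query with \emph{decoys}, which are hard cases whose answers we already know. The budget does not allow the oracle to fail on all of them, and an oracle without memory cannot tell them from a hard case that we have not yet checked.

\smallskip
\noindent\textbf{Contributions.}
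\begin{itemize}[leftmargin=*, itemsep=0pt, topsep=0pt]
\item A randomized correction procedure for every oracle without memory that has $\varphi>2/3$ (Theorem~\ref{th:main}). It applies to any list of batches, with any entity sizes. For $T>2b^4$ batches, it makes $T\log^{O(1)}T$ calls and leaves at most $b^4$ wrong answers in expectation, however large $T$ is.
\item Proofs that an overhead of $\Omega(b)$ is unavoidable in the worst case if $\varphi<2/3$. For every $\varphi<1$, it is also unavoidable if the oracle has memory, if the algorithm is deterministic, or if no wrong answer is tolerated (Theorems~\ref{th:lower} and~\ref{th:additive}).
\item Under the hypotheses of Theorem~\ref{th:main}, guarantees for schedules with few rounds of adaptivity and for arbitrary similarity graphs.
\end{itemize}
The results are asymptotic, and we claim no practical saving at batch sizes near $10$. The case $\varphi=2/3$ is left open.

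\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:theory} gives the model, the main theorem and the lower bounds. Section~\ref{sec:approach} proves the main theorem, and Section~\ref{sec:datasets} applies it to whole datasets. Earlier work is reviewed in Section~\ref{sec:related}, and open questions are in Section~\ref{sec:conclusions}.

\section{Preliminaries and theoretical results}\label{sec:theory}

\subsection{Problem Definition}

Let $R$ be a set of records with a hidden equivalence relation, called \emph{matching}, whose classes are the entities. A \emph{batch} is a set of at most $b$ records, where $b\ge2$. We write $M=M(B)$ for the number of matching pairs in a set $B$.

A partition of $B$ \emph{reports} the pairs that lie inside its clusters. Let $\widehat M$ be their number. Let $\tp$ and $\fp$ count the reported pairs that do and do not match, and let $\fn=M-\tp$. The \emph{F-score} of the partition is
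\[
F=\frac{2\tp}{M+\widehat M}=1-\frac{\fp+\fn}{M+\widehat M},
\]
with $F=1$ if $M=\widehat M=0$.

\begin{definition}
Let $0<\varphi\le1$. An oracle is \emph{$\varphi$-accurate} if it always answers a batch with a partition of F-score at least $\varphi$. It is \emph{stateless} if, given all earlier queries and answers, the distribution of its answer depends only on the queried set. An oracle \emph{with memory} may also use the earlier queries.
\end{definition}

A stateless oracle may be deterministic. It may be chosen with full knowledge of the input and the algorithm, but not of the algorithm's random choices. An oracle that is sensitive to the order of the records fits the definition if each batch is shuffled.

A wrong answer on two records has F-score $0$, so such \emph{pair queries} are exact. Every query costs one call, whatever its size.

\begin{problem}[Batch Correction]\label{prob}
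Given batches $B_1,\dots,B_T$, which may overlap, a number $\gamma\in(0,1/2)$ and a $\varphi$-accurate oracle, output a partition of each batch. The expected number of outputs that differ in any way from the true partition must be at most $\gamma T$.
\end{problem}

\subsection{Correction Above Two Thirds}

\begin{theorem}\label{th:main}
Fix $\varphi>2/3$ and let $\Lambda=\log(b/\gamma)$. A randomized algorithm solves Problem~\ref{prob}, for every dataset and every stateless $\varphi$-accurate oracle, with at most
\[
O(T\Lambda^4)+b^4\Lambda^{O(1)}/\gamma
\]
queries. The hidden constants depend only on $\varphi$.
\end{theorem}

The proof occupies Section~\ref{sec:approach}. For $T>2b^4$, the choice $\gamma=b^4/T$ gives $T\log^{O(1)}T$ queries and at most $b^4$ wrong outputs in expectation.

The value $2/3$ enters as follows. The condition $F\ge\varphi$ is equivalent to $\varphi\,\fp+(2-\varphi)\fn\le2(1-\varphi)M$. When $\varphi>2/3$ we have $\varphi\ge(2-\varphi)/2$, so every answer satisfies
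\begin{equation}\label{eq:budget}
\fp+2\fn\le(1-\kappa)M,\qquad \kappa=\frac{3\varphi-2}{2-\varphi}>0 .
\end{equation}

\subsection{Low Accuracy or Memory Prevents Correction}

Suppose that $R$ has $n\ge\max(b,4)$ records and at most two entities. Cover $R$ with $T=\lceil(n-1)/(b-1)\rceil$ batches that share one record $r$. Given a solution to Problem~\ref{prob}, split $R$ into the records placed with $r$ and the rest. By Markov's inequality, with probability at least $1/2$ at most $4\gamma n$ records are misplaced, and then the F-score on $R$ is at least $1-16\gamma$. Hence the next theorem gives a lower bound of $\Omega(Tb)$ for Problem~\ref{prob} when $\gamma$ is a small constant.

\begin{theorem}\label{th:lower}
Fix $\varphi$ and $\psi\le1$, and consider either
\begin{enumerate}[label=(\alph*)]
\item stateless $\varphi$-accurate oracles, with $\varphi<2/3<\psi$; or
\item $\varphi$-accurate oracles with memory, with $2/3\le\varphi<\psi$.
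\end{enumerate}
Suppose an algorithm outputs a partition of $R$ of F-score at least $\psi$ with probability at least $1/2$, for every such oracle and every dataset with $n$ records and at most two entities. Then it makes $\Omega(n)$ queries in the worst case, whatever the value of $b$.
\end{theorem}

\begin{proof}
We assign random labels $t_u\in\{\pm1\}$, which define the entities. By averaging, it suffices to consider a deterministic algorithm with $q$ queries, where $q/n$ is at most a small constant and $n$ is large. Note that any partition of $j$ records into at most two parts has at least $j(j-2)/4$ pairs inside its parts.

The output succeeds exactly when $S=2\tp-\psi(M+\widehat M)\ge0$. For a fixed output, changing one label changes $S$ by at most $3n$. Suppose that, conditionally on the run, the labels not yet fixed are independent and $\E S\le-\Omega(n^2)$. Then McDiarmid's inequality bounds the probability of success by $e^{-\Omega(n)}$.

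(a) Take the labels independent and uniform. On $j\ge3$ records, the answer with a single cluster has F-score at least $2(j-2)/(3j-4)$. This is at least $\varphi$ once $j\ge j_0$, for a constant $j_0$. The oracle gives this answer when $j\ge j_0$, and the true answer otherwise.

Condition on the labels of the at most $j_0q$ records that occurred in batches of size below $j_0$. The other labels remain independent and uniform. Hence
\begin{align*}
\E S&\le(1-\psi)n^2/2-\psi n^2/4+O(qn+n)\\
&=-(3\psi-2)n^2/4+O(qn+n),
\end{align*}
which is $-\Omega(n^2)$.

(b) Choose $0<\theta'<\theta<1$ with
\[
\varphi<(1+\theta'^2)/2<\rho:=(1+\theta^2)/2<\psi .
\]
Fix signs $a_u$ that split $R$ as evenly as possible. Set $t_u=a_u\xi_u$, where the $\xi_u$ are independent signs of mean $\theta$. The oracle maintains a set of \emph{exposed} records, initially empty. Put $a'_u=t_u$ for exposed $u$, and $a'_u=a_u$ otherwise.

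On a batch of $j$ records, the oracle computes $W=\sum a'_ut_u$ over the batch. If $j\ge j_0$ and $W\ge\theta'j$, it partitions the batch by $a'$. Otherwise it exposes the whole batch and answers truthfully. In the first case $\fp+\fn=(j^2-W^2)/4$, so
\[
1-F\le\frac{(1-\theta'^2)\,j}{2(j-2)}\le1-\varphi
\]
for a suitable constant $j_0$. The oracle is thus $\varphi$-accurate.

For each set $\sigma\subseteq\{1,\dots,q\}$, define the \emph{$\sigma$-run} by ignoring the test above, exposing exactly at the queries in $\sigma$, and partitioning by $a'$ at the others. In a $\sigma$-run, given the labels exposed so far, the unexposed $\xi_u$ remain independent with mean $\theta$. Call an exposure of $h$ new records \emph{justified} if $h<j_0$ or their $\xi_u$ sum to less than $\theta'h$. The real run coincides with some $\sigma$-run in which all exposures are justified.

By Hoeffding's inequality, an exposure is justified with conditional probability at most $Ce^{-ch}$, for constants $C\ge1$ and $c>0$. If $H$ is the total number of records exposed in the $\sigma$-run, it follows that
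\[
\E\big[e^{cH}\mathbf 1\{\text{all exposures are justified}\}\big]\le C^q .
\]
So, for any $\alpha>0$, the probability that all exposures are justified and $H>\alpha n$ is at most $C^qe^{-c\alpha n}$.

Now condition on a $\sigma$-run with $H\le\alpha n$. A reported pair of unexposed records contributes $2\rho-\psi$ to $\E[2\tp-\psi\widehat M]$ if $a_u=a_v$, and $2(1-\rho)-\psi<0$ otherwise. At most $n^2/4$ pairs are of the first kind. Therefore
\[
\E S\le-(\psi-\rho)n^2/2+O(\alpha n^2+n).
\]
Fix a small $\alpha$ and sum over $\sigma$. The real run succeeds with probability at most $2^q(C^qe^{-c\alpha n}+e^{-\Omega(n)})$, which is below $1/2$ when $q/n$ is small.
\end{proof}

Part (b) also holds for deterministic algorithms against stateless oracles. Against a deterministic stateless oracle, an algorithm need never repeat a batch. The answers along a failing run then extend, by answering truthfully elsewhere, to an oracle of this kind.

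\subsection{The Cost of the Last Errors}

A term proportional to $1/\gamma$ is necessary, until it reaches the cost of checking every record.

\begin{theorem}\label{th:additive}
Let $\varphi<1$ and $b\ge3$. An algorithm that solves Problem~\ref{prob} for all stateless $\varphi$-accurate oracles makes more than $(1-\varphi)Tb/(20\lceil2\gamma T\rceil)$ queries in the worst case.
\end{theorem}

\begin{proof}
Take $T$ disjoint batches of size $b$, and call the partition into these batches the \emph{baseline}. Choose $K=\lceil2\gamma T\rceil$ batches at random, and in each make one random record a separate entity. Each record is chosen with probability $p=K/(Tb)$. The oracle answers by the baseline whenever this has F-score at least $\varphi$, and truthfully otherwise.

On a fixed query, the baseline answer has $\fn=0$ and $\E\,\fp\le2p\widehat M$. By Markov's inequality, its F-score is below $\varphi$ with probability at most $2p/(1-\varphi)$. Consider a deterministic algorithm with at most $(1-\varphi)/(20p)$ queries. By a union bound along its run on the baseline, with probability at least $0.9$ it sees only baseline answers and gives one fixed output. In expectation, that output is right on at most $K/b$ of the altered batches. The expected number of wrong outputs is therefore at least $0.9K-K/3>\gamma T$. Averaging extends this to randomized algorithms.
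\end{proof}

\section{Proposed approach: decoy padding}\label{sec:approach}

Consider an entity with a few look-alike records, which the oracle merges into it whenever its budget allows. Repeating the query reveals nothing. Suppose instead that we find some look-alikes by pair queries, and build a batch that is half genuine records and half look-alikes. Merging everything now gives an F-score of at most $2/3$, so the oracle must separate the two kinds to some degree. An unchecked look-alike added to this batch is treated, on average, like the known ones.

We turn this into a method for answering \emph{questions}. A question is a pair of records, and it is \emph{true} if they match. A list of questions may contain repetitions. Questions whose two records coincide are answered for free and removed.

Subsection~\ref{sub:boost} reduces the task to separating true from false questions slightly, and Subsection~\ref{sub:pass} defines the padded queries. Subsections~\ref{sub:common} and~\ref{sub:general} construct the separators. Subsection~\ref{sub:outer} passes from questions to batches.

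Throughout, the oracle is stateless and satisfies~\eqref{eq:budget}. We fix a sufficiently small $\eta>0$ depending only on $\kappa$, and $O(\eta)$ hides absolute constants. Set
\[
m=\lfloor b/4\rfloor,\qquad g=\lfloor\eta m\rfloor,\qquad c=\kappa/8 .
\]
We may assume $g\ge2$. Otherwise $b$ is bounded in terms of $\varphi$, and pair queries alone meet all the bounds below. In each lemma, $\gamma\in(0,1/2)$ is that lemma's error parameter and $\Lambda=\log(b/\gamma)$.

\subsection{Boosting a Separator}\label{sub:boost}

Fix a list of $N$ questions, and put
\[
L=\lceil2c^{-2}\ln(2/\gamma)\rceil,\qquad \beta=\frac1{2\lceil10L/\gamma\rceil}.
\]

\begin{definition}
A \emph{separator} receives $s$ independent samples from each of two distributions, $\nu_+$ on the true questions and $\nu_-$ on the false ones. It returns scores $y\in[0,1]^N$. Whenever both distributions give every question mass at most $1/(\beta N)$, it must satisfy
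\[
\E[\nu_+(y)-\nu_-(y)]\ge2c,
\]
where $\nu_\pm(y)$ is the mean score under $\nu_\pm$.
\end{definition}

The next lemma is Freund's boost-by-majority~\cite{freund}, with the two classes balanced as in~\cite{longservedio}. We prove the form that we need.

\begin{lemma}\label{lem:boost}
The $N$ questions can be answered with at most $\gamma N$ expected errors, using at most $L$ calls to a separator and $O(L(s+\log(1/\beta))/\beta)$ pair queries.
\end{lemma}

\begin{proof}
Let $x_i=1$ if question $i$ is true, and $x_i=-1$ otherwise. In each of $L$ rounds we cast a vote $h_i\in\{\pm1\}$ on every question, and at the end we take majorities. Let $z_i$ be $x_i$ times the sum of the votes so far.

For independent signs $\xi_1,\dots,\xi_L$ of mean $c$, define $\Phi_\ell(z)=\Pr[z+\xi_{\ell+1}+\dots+\xi_L\le0]$. At the start of round $\ell$, question $i$ has weight
\[
w_i=\Phi_\ell(z_i-1)-\Phi_\ell(z_i+1)\in[0,1].
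\]
One pair query reveals $x_i$ and hence $w_i$. Checking both values of $x_ih_i$ gives
\begin{equation}\label{eq:potential}
\Phi_\ell(z_i+x_ih_i)-\Phi_{\ell-1}(z_i)=-\tfrac12w_i(x_ih_i-c).
\end{equation}

Let $W_+$ and $W_-$ be the total weights of the true and false questions, and let $\nu_\pm$ be the normalized weights on these two classes. Put $s'=s+\lceil6\ln(1/\beta)\rceil$. Draw $s'/(2\beta)$ uniform questions, query each one, and keep it with probability $w_i$. A class is \emph{rich} if at least $s'$ samples from it are kept. Given the two counts, the kept samples are independent draws from $\nu_+$ and $\nu_-$. By Chernoff bounds, with probability at least $1-2\beta$, every rich class has weight at least $\beta N$ and every other class has weight below $4\beta N$. Call this the \emph{good event}. It depends only on the counts.

If both classes are rich, call the separator. Take one unused sample $j_\pm$ from each class, and let $h_i$ be a random sign of mean $y_i-(y_{j_+}+y_{j_-})/2$. On the good event, $\E\,\nu_+(h)\ge c$ and $\E\,\nu_-(h)\le-c$, so $\E\sum_iw_i(x_ih_i-c)\ge0$.

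If exactly one class is rich, vote for it on every question. If neither is, vote arbitrarily. On the good event, the sum is then at least $-16\beta N$. It is always at least $-2N$, so in total its expectation is at least $-20\beta N$.

Summing~\eqref{eq:potential} over all questions and rounds bounds the expected number of errors by
\[
N\Phi_0(0)+10\beta LN\le Ne^{-c^2L/2}+\gamma N/2\le\gamma N. \qedhere
\]
\end{proof}

\subsection{Padded Passes}\label{sub:pass}

Consider $N$ \emph{items}, each carrying zero, one or two records, and a distribution $\nu$ on them. A \emph{padded pass} works as follows.
\begin{enumerate}[leftmargin=*]
\item Add items that carry nothing and have $\nu$-mass zero, until the number $N'$ of items is a multiple of $g$ and at least $g/\eta$.
\item Sample $m-1$ \emph{decoys} independently from $\nu$.
\item Split the items uniformly at random into groups of size $g$. For each group, query the set of records carried by the group and the decoys.
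\end{enumerate}
Each query has at most $2(m-1+g)\le b$ records, and there are $O(N/b+1)$ queries. The \emph{view} of an item consists of the item, the decoys, the rest of its group, and the answer to its group's query.

We compare this with a \emph{symmetric experiment}. Take $m$ independent \emph{draws} from $\nu$ and, independently, $g-1$ distinct uniform items, called \emph{companions}. Query the set of all records they carry. A draw is \emph{clean} if none of its records is carried by another draw or by a companion.

\begin{lemma}\label{lem:exchange}
In the symmetric experiment, permuting the draws preserves the joint distribution of draws, companions and answer. Moreover, the view of an independent $\nu$-random item in a padded pass is distributed as the symmetric experiment, with that item as first draw, conditioned on the first draw not being a companion. This event has probability at least $1-\eta$.
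\end{lemma}

\begin{proof}
Permuting the draws does not change the queried set, and the oracle is stateless. In a pass, the rest of an item's group is a uniform $(g-1)$-subset of the other items. The conditioning event has probability $1-(g-1)/N'$ whatever the draws are, so it does not change their distribution.
\end{proof}

We use the word ``clean'' for views in the same way. The algorithm can check it directly.

\subsection{Questions with a Common Record}\label{sub:common}

\begin{lemma}\label{lem:common}
A list of $N$ questions $(u_i,r)$ with a common record $r$ can be answered with at most $\gamma N$ expected errors, using $O(N\Lambda/b)+b\Lambda^{O(1)}/\gamma$ queries.
\end{lemma}

\begin{proof}
Put $a=\eta\beta/b$. While more than $\gamma N$ questions remain and some question $(u,r)$ makes up more than a fraction $a$ of them, query it and delete its copies. This takes at most $\lceil a^{-1}\ln(1/\gamma)\rceil$ queries. If at most $\gamma N$ questions remain, guess their answers.

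Otherwise, apply Lemma~\ref{lem:boost} to the remaining list with the following separator. Item $i$ carries only $u_i$. Run a padded pass with $\nu=(\nu_++\nu_-)/2$. Let $y_i$ be the fraction of the decoys that are true and whose record lies in the cluster of $u_i$ in the view of $i$. This needs $s=m$ samples.

Assume the mass condition on $\nu_\pm$. Then a given record is carried by a given draw or companion with probability at most $\eta/b$. So each draw is clean with probability at least $1-\eta$.

In the symmetric experiment, let $p_+$ be the probability that the first two draws are both true and share a cluster. Let $p_-$ be the probability that the first is false, the second is true, and they share a cluster. Two true draws always match, while a true and a false draw never do. Counting errors on pairs of clean draws gives
\begin{align*}
\E\,\fn&\ge\tbinom m2(1/4-p_+-2\eta),\\
\E\,\fp&\ge\tbinom m2(2p_--2\eta).
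\end{align*}
At most $g(m+g)$ pairs involve a companion, so $\E M\le\binom m2(1/2+O(\eta))$. Substituting into~\eqref{eq:budget} yields
\[
2(p_+-p_-)\ge\kappa/2-O(\eta).
\]
By Lemma~\ref{lem:exchange}, $\E[\nu_+(y)-\nu_-(y)]$ is within $O(\eta)$ of the left side, so it is at least $\kappa/4=2c$. The query bound follows from Lemma~\ref{lem:boost}.
\end{proof}

\subsection{Arbitrary Questions}\label{sub:general}

A new obstacle appears for unrelated questions. Records from different questions may match one another. These matches can raise $M$ to order $b^2$, and~\eqref{eq:budget} then allows far more errors than there are questions in the batch. We therefore first settle the questions that involve frequent entities.

\begin{lemma}\label{lem:general}
Any list of $N$ questions can be answered with at most $\gamma N$ expected errors, using $O(N\Lambda^3/b)+b^3\Lambda^{O(1)}/\gamma$ queries.
\end{lemma}

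\begin{proof}
We construct a separator and apply Lemma~\ref{lem:boost}. The analysis assumes the mass condition on $\nu_\pm$, but the cost bound does not need it.

Let $\nu=(\nu_++\nu_-)/2$ and $\lambda_i=(\nu_i+1/N)/2$. Each question has two \emph{ends}, one for each of its records. Let $\mu$ give each end of question $i$ the mass $\lambda_i/2$. We can sample from $\mu$, and every end has mass between $1/(4N)$ and $1/(\beta N)$.

A question and its ends are \emph{open} until we \emph{settle} the question with an answer. For an entity $e$, let $q_e$ be the $\mu$-mass of the open ends whose record belongs to $e$. Define
\[
Z=\textstyle\sum_eq_e^2 .
\]
This quantity never increases, and it is used only in the analysis. Steps 1 and 2 aim to reach $Z\le\eta/m$. Every call to Lemma~\ref{lem:common} uses the error parameter $\gamma_1=\eta^4\beta/b$.

\smallskip\noindent\emph{Step 1: frequent records.}
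Put $a=\eta^2/m$ and sample $\lceil a^{-1}\ln(1/(a\eta))\rceil$ ends from $\mu$. For each sampled record $r$, settle all open questions that contain $r$ by Lemma~\ref{lem:common}. At most $1/a$ records have ends of total mass above $a$, and each is missed with probability at most $a\eta$. So, with probability at least $1-\eta$, the open ends of every record now have total mass at most $a$. Assume this below.

\smallskip\noindent\emph{Step 2: frequent entities.}
Repeat the following $K=\lceil(768/\eta)\ln(m/\eta^2)\rceil$ times.
\begin{itemize}[leftmargin=*]
\item Run a padded pass on the ends, with decoys from $\mu$. An open end carries its record, and any other end carries nothing.
\item For each open end that is clean in its view, list the clean open decoys in its cluster. If there are any, choose one uniformly and call its record the \emph{tag} of the end.
\item If the end $u$ of question $(u,v)$ has tag $r$, form the questions $(u,r)$ and $(v,r)$. Answer these by Lemma~\ref{lem:common}, with one call for each $r$.
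\item If $(u,r)$ is declared true, settle $(u,v)$ with the answer given to $(v,r)$. If both ends qualify, use either.
\end{itemize}

We claim that an iteration that starts with $Z>\eta/m$ ends with a value $Z'$ such that
\begin{equation}\label{eq:shrink}
\E Z'\le(1-\eta/768)Z .
\end{equation}

Consider the symmetric experiment. Two draws are open ends with distinct matching records with probability at least $Z-a\ge(1-\eta)Z$. A companion equals a given end with probability at most twice its $\mu$-mass. So, given two such draws, both are clean with probability at least $1-6ma\ge1-\eta$. If $M_0$ counts the matching pairs of clean open draws, then
\[
\E M_0\ge(1-2\eta)\tbinom m2Z .
\]
Two draws are open ends of the same entity with probability $Z$. For a draw and a companion the probability is at most $2Z$, and for two companions it is at most $8Z$. Hence
\[
\E M\le(1+O(\eta))\tbinom m2Z .
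\]

If the first draw is open and clean, let $d$ be the number of other clean open draws in its cluster. Let $t$ be the number of these that match it, and let $q=q_e$ for its entity $e$. Otherwise put $t=d=0$. The ratios below are read as zero when $t=0$.

By~\eqref{eq:budget}, $\fn\le M/2$ and $\widehat M\le2M$. Symmetry of the draws gives
\[
\E t\ge\tfrac2m\E[M_0-M/2]\ge mZ/4,\quad
\E d\le\tfrac2m\E\widehat M\le3mZ .
\]
Given an open first draw, $t$ is at most a binomial variable with parameters $m-1$ and $q$. Since $Z>\eta/m$,
\[
\E[t^2/q]\le m^2Z+m\le2m^2Z/\eta .
\]
Now $t^3=(qt/d)\cdot d\cdot(t^2/q)$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[qt/d]\ge\frac{(\E t)^3}{\E d\cdot\E[t^2/q]}\ge\frac{\eta Z}{384}.
\end{equation}

In the pass, an end receives a tag that matches it with probability $t/d$, computed in its view. The variable $qt/d$ vanishes when the first draw is a companion, so the conditioning in Lemma~\ref{lem:exchange} can only increase its mean. Let $\Delta_e$ be the mass of the ends of entity $e$ that receive a matching tag. Then~\eqref{eq:holder} gives $\E\sum_eq_e\Delta_e\ge\eta Z/384$.

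Settling all these ends would reduce $Z$ by at least $\sum_eq_e\Delta_e$. Such an end stays open only if its question $(u,r)$ is answered wrongly. At most $4N$ questions are submitted, so the expected mass of those that stay open is at most $4\gamma_1/\beta\le\eta^4/m\le\eta Z/768$. Since $q_e\le1$, this proves~\eqref{eq:shrink}.

The mean of $Z\,\mathbf 1\{Z>\eta/m\}$ therefore shrinks by a factor $1-\eta/768$ in each iteration. By Markov's inequality, $Z\le\eta/m$ holds after Step 2 with probability at least $1-\eta$.

\smallskip\noindent\emph{Step 3: scores.}
Run a padded pass on the questions, with decoys from $\nu$. An open question carries its two records, and a settled one carries nothing. Set $y_i=1$ if question $i$ was settled as true, or if it is open and its records share a cluster in its view. Otherwise set $y_i=0$.

Condition on an outcome of Step 2 with $Z\le\eta/m$, and consider the symmetric experiment. Let $X$ count the pairs of open ends that come from two different draws or companions and belong to the same entity. Two given draws or companions equal questions $i$ and $j$ with probability at most $8\lambda_i\lambda_j$. Hence
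\[
\E X\le32\tbinom{m+g}2Z=O(\eta)m .
\]
Each matching pair in the batch is a true draw, is a companion, or is counted by $X$. Thus $\E M\le m/2+O(\eta)m$. At most $2X$ draws are not clean, and the clean open draws are disjoint pairs of records. So the number of open draws answered wrongly is at most
\[
\fp+\fn+2X\le(1-\kappa)M+2X .
\]
By Lemma~\ref{lem:exchange}, the open questions with a wrong score have expected $\nu$-mass at most $(1-\kappa)/2+O(\eta)$.

Steps 1 and 2 submit at most $(4K+1)N$ questions to Lemma~\ref{lem:common}, and each error settles at most one question wrongly. The wrongly settled questions therefore have expected $\nu$-mass at most $(4K+1)\gamma_1/\beta\le\eta$. The two failure events add at most $2\eta$. So the total $\nu$-mass $\varepsilon$ of wrong scores satisfies $\E\varepsilon\le(1-\kappa)/2+O(\eta)$, and
\[
\E[\nu_+(y)-\nu_-(y)]=1-2\E\varepsilon\ge\kappa-O(\eta)\ge2c .
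\]

\smallskip\noindent\emph{Cost.}
The separator uses $s=O(b\log b)$ samples and $O(\log b)$ padded passes. It calls Lemma~\ref{lem:common} $O(b\log b)$ times, on $O(N\log b)$ questions in total. We have $1/\gamma_1=O(b\Lambda/\gamma)$, so its cost is $O(N\Lambda^2/b)+b^3\Lambda^{O(1)}/\gamma$. Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\subsection{From Questions to Batches}\label{sub:outer}

Algorithm~\ref{alg} lets the oracle propose merges in all batches and then verifies the proposals together.

\begin{algorithm}[h]
\caption{Batch correction}\label{alg}
\KwIn{batches $B_1,\dots,B_T$ and $\gamma\in(0,1/2)$}
\KwOut{a partition of each batch}
$A_j=B_j$ for all $j$, and $J=\lceil2\ln(b^2/\gamma)\rceil$\;
\For{$J$ rounds}{
 query every $A_j$\;
 in each returned cluster, choose a uniform pivot $r$ and form a question $(u,r)$ for every other member $u$\;
 answer all these questions together by Lemma~\ref{lem:general}, with error parameter $\gamma/(2bJ)$\;
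 for each question $(u,r)$ from $A_j$ declared true, link $u$ to $r$ in $B_j$ and delete $u$ from $A_j$\;
}
\Return{the components of the links in each $B_j$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each of the $J=O(\Lambda)$ rounds has at most $Tb$ questions, so Lemma~\ref{lem:general} gives the query bound. Call a batch \emph{spoiled} once one of its questions is answered wrongly. In expectation, at most $\gamma T/2$ batches are spoiled.

Fix an answer on a set $A_j$ with $M=M(A_j)>0$. We bound the decrease in $M$ that correct verification would produce. For a returned cluster $C$ and an entity $e$ that meets it, put $k_{Ce}=|C\cap e|$. With probability $k_{Ce}/|C|$ the pivot lies in $e$, and then all $\binom{k_{Ce}}2$ matching pairs inside $C\cap e$ disappear. Also,
\[
\sum_{C,e}\frac{|C|}{k_{Ce}}\binom{k_{Ce}}2\le\sum_C\binom{|C|}2=\widehat M .
\]
By the Cauchy--Schwarz inequality, the expected decrease is at least
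\[
\sum_{C,e}\frac{k_{Ce}}{|C|}\binom{k_{Ce}}2\ge\frac{\tp^2}{\widehat M}\ge\frac{4M}9 .
\]
The last step uses $3\tp\ge M+\widehat M\ge2(M\widehat M)^{1/2}$.

A batch that remains unspoiled does receive correct verification. So each round multiplies the mean of $M(A_j)\mathbf 1\{B_j\text{ is unspoiled}\}$ by at most $5/9$. At the end this mean is at most $(5/9)^Jb^2/2\le\gamma/2$.

If $B_j$ is unspoiled and $M(A_j)=0$, then all its links are true and different components belong to different entities. Its output is then exact. The expected number of wrong outputs is thus at most $\gamma T$.
\end{proof}

\section{From batches to datasets}\label{sec:datasets}

In this section the oracle is stateless and $\varphi$-accurate for a fixed $\varphi>2/3$.

\subsection{Adaptive Schedules}

\begin{corollary}\label{cor:rounds}
Suppose a schedule issues at most $T$ batches in $r$ rounds, where each round may depend on earlier answers. It can be served with $O(T\Lambda^4)+rb^4\Lambda^{O(1)}/\gamma$ queries so that, in expectation, at most $\gamma T$ of the answers it receives are wrong.
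\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to each round, conditionally on the earlier ones.
\end{proof}

For example, a ranked list of batches can be processed pay-as-you-go in blocks of doubling length, with $r=O(\log T)$. The corollary gives no saving for a schedule that waits for each answer before choosing the next batch, as the algorithm of~\cite{source} does.

\subsection{Similarity Graphs}

One wrong answer can join two large entities under transitive closure. Once the wrong answers are few, however, the harmful ones can be located and repaired.

\begin{corollary}\label{cor:graph}
Let $G$ be any graph on $R$, and suppose we are given $T>2b^4$ batches such that every edge of $G$ lies in one of them. For $\delta\in(0,1/2)$, an expected
\[
(T+b^6+b^4/\delta)\log^{O(1)}(T/\delta)
\]
queries suffice to find a partition of $R$ with the following properties. With probability at least $1-\delta$, at least a fraction $1-\delta$ of its reported pairs match. In expectation, it separates at most $b^6$ matching edges of $G$.
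\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\gamma=b^4/T$. The number $W$ of wrong outputs has $\E W\le b^4$.

Form the transitive closure of the current outputs, and query $\lceil\delta^{-1}\ln((T+1)/\delta)\rceil$ independent uniform pairs that it reports. Stop if all of them match, or if it reports no pair. Otherwise, take a non-matching pair $u,v$. These records are joined by a simple path, each of whose edges is reported in some batch. Binary search with $O(\log(Tb))$ pair queries finds consecutive records on the path such that the first matches $u$ and the second does not. A batch that reports this edge has a wrong output. Resolve that batch exactly with at most $b^2$ pair queries, and test the new closure.

There are at most $W$ repairs and $W+1\le T+1$ tests, which gives the cost. Each test accepts a closure of precision below $1-\delta$ with probability at most $\delta/(T+1)$. Finally, a separated matching edge of $G$ lies in a batch whose output is wrong, so there are at most $Wb^2$ such edges.
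\end{proof}

\section{Related work}\label{sec:related}

\noindent\textbf{ER with batch queries.}
CrowdER~\cite{crowder} covers the candidate pairs with batches, which is the input of Corollary~\ref{cor:graph}. Balzotti et al.~\cite{source} extend the progressive framework of Firmani et al.~\cite{firmani} to batches. Black et al.~\cite{black} bound the queries and rounds needed to learn a partition from subsets of bounded size. The analyses in~\cite{source,firmani,black} assume correct answers.

The closest work in aim is Waldo~\cite{waldo}, which combines cheap multi-record tasks with more reliable pairwise tasks for the difficult pairs. In our method, a sample of hard cases, whose size does not depend on $T$ for fixed $\gamma$, serves to correct the others in bulk. LLM-CER~\cite{llmcer} detects suspicious clusterings and regenerates their batches, and is evaluated experimentally. We know of no earlier correction guarantee that rests only on a per-batch F-score.

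\noindent\textbf{Noisy pairwise oracles.}
Earlier guarantees concern random errors~\cite{mazumdar,galhotra}, semi-random errors~\cite{delpia}, or a bounded total number of wrong answers~\cite{depavia}. Gui and Shen~\cite{gui} quantify how single errors spread under transitivity. Our model is incomparable with these. Pair queries are exact in it, but every large batch with many matches may contain adversarial, persistent errors.

\noindent\textbf{Frequency computation and boosting.}
Trakhtenbrot~\cite{trakhtenbrot} proved that a function is computable if some algorithm is right on a majority of every tuple of distinct inputs of a fixed length. Theorem~\ref{th:main} can be read as a query-efficient analogue for clustering. Placing an unknown instance among instances with known answers is also an established idea in the study of bounded queries~\cite{amir}.

Lemma~\ref{lem:exchange} is a leave-one-out argument in the style of Haussler et al.~\cite{haussler}, and Lemma~\ref{lem:boost} follows~\cite{freund,longservedio}. The main additional work lies in Lemmas~\ref{lem:common} and~\ref{lem:general}. An F-score bound does not promise a majority of correct answers to the questions we ask, and each call must serve $\Omega(b)$ unknown questions at once. Boosted prompting~\cite{pitis} also puts hard examples into LLM prompts, but it shows them as solved demonstrations, whereas our decoys must look like any other record.

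\section{Conclusions}\label{sec:conclusions}

A stateless oracle whose F-score is bounded above $2/3$ on every batch can simulate a perfect oracle on almost all of a long list of batches, with polylogarithmic overhead. Below $2/3$, or against an imperfect oracle with memory, the worst-case overhead is at least linear in the batch size.

Several questions remain. The additive term lies between order $b/\gamma$ and roughly $b^4/\gamma$, and we have not optimized the factor $\Lambda^4$. We do not treat $\varphi=2/3$, and we obtain no saving for fully sequential schedules. Finally, the accuracy bound must hold on batches made mostly of hard records, which is a stronger demand than a good average score. Whether current LLMs meet it is an experimental question that we have not addressed.

\end{document}
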